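# One Try Is Not Enough: Tight Bounds for Concurrent Splitting and Halving

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jayanti and Tarjan gave a concurrent algorithm for disjoint set union that tries each pointer update twice, and asked whether one try gives the same work bound. We show that it does not. For $n$ elements, $m$ operations and $p$ processes, with $2\le p\le n\le m$, the worst-case expected work of randomized linking with one-try splitting is

$$\Theta\left(m\left(\alpha\left(n,\frac mn\right)+\log\left(\frac{np}{m}+1\right)+\max\left\{0,\ \log^* p-\log^*\frac{m}{np}\right\}\right)\right)$$

under their independence assumption. Thus neither the known upper bound nor the known lower bound was tight. The same bound holds for one-try halving. The executions that force the last term have their operations fixed in advance and satisfy the independence assumption, but their schedule depends on the forest that is built. For deterministic linking by rank using double compare-and-swap, the same tight bound holds with no independence assumption.

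## 1 Introduction

In the *disjoint set union problem*, a partition of $n$ elements is maintained under operations that merge two sets or test whether two elements are in the same set. The standard solution stores each set as a rooted tree and shortens the paths it traverses. In shared memory, the obvious way to shorten a path is to read a node's parent and grandparent, attempt to replace the former by the latter with a compare-and-swap (CAS), and move on whatever the outcome. Moving on to the parent gives *one-try splitting*. Moving on to the grandparent gives *one-try halving*, which goes back to Anderson and Woll [AW91]. Concurrent splitting and halving are both used in practical implementations [AFK19, DHS20].

Jayanti and Tarjan [JT16] analyzed splitting in combination with randomized linking [GKLT14], assuming that the random node order is independent of the order of the unions. Suppose $p$ processes do $m$ operations, and let $d=m/(np)$. For *two-try splitting*, which makes two attempts at each node, they proved that the worst-case expected work is

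$$\Theta\big(m(\alpha(n,d)+\log(1/d+1))\big).\tag{1}$$

The conference version of their paper claimed (1) for one-try splitting too. The revised version withdraws that proof, proves the upper bound with $d/p$ in place of $d$, and asks whether (1) holds. The gap is about $\log p$ per operation when $m=np$. Their later paper [JT21] extends both upper bounds to other linking rules but does not narrow the gap. It also explains why Anderson and Woll's analysis of halving fails, and leaves halving without a good work bound. We know of no subsequent progress on either question.

We settle both. Let

$$\lambda=\max\{0,\ \log^*p-\log^*d\}.$$

We prove that for $2\le p\le n\le m$, under the same independence assumption, the worst-case expected work with one-try splitting or halving is

$$\Theta\big(m(\alpha(n,m/n)+\log(1/d+1)+\lambda)\big).\tag{2}$$

For example, if $\lg n\le p\le n$ and $m=np\log^*n$, then two tries take constant amortized work per operation and one try takes $\Theta(\log^*n)$. The scheduler in our lower bound sees the forest, but the operations and the order of the unions are fixed in advance. The upper bound in (1) therefore applies against such a scheduler. With deterministic linking by rank, the lower bound is attained by a single fixed execution.

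Jayanti and Tarjan identified the obstacle to proving (1) for one try: a delayed process can install an outdated grandparent and make other processes fail. We show that this can be arranged along entire paths, over and over, so that the paths stay long. We borrow their use of binomial trees and of processes running in lockstep. Our upper bound combines the counting argument of Hopcroft and Ullman [HU73] with levels in the style of Tarjan and van Leeuwen [Tar75, TvL84]. Its new ingredient is to account for a failed update by following the process that succeeded. (Anderson and Woll also stated a bound containing $\log^*p$. That term comes from symmetry breaking in a different, synchronous algorithm.)

Section 2 describes the algorithms. Section 3 analyzes linking, Section 4 proves the upper bound, and Section 5 proves the lower bound. Section 6 treats deterministic linking, and Section 7 closes with some remarks.

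## 2 Concurrent Set Union with One Try

The processes run asynchronously and share a memory that supports atomic reads and CAS. The instruction CAS$(X,a,b)$ writes $b$ to $X$ if $X=a$, and otherwise fails. Each process does one operation at a time. The *work* is the total number of steps taken to complete all operations. Throughout, $2\le p\le n\le m$.

Each element $x$ is a node with a field $x.parent$, initially $x$. A *root* is a node that is its own parent.

---
**Algorithm 1** Find with one-try splitting or halving.

```
1: procedure FIND(x)
2:     u ← x
3:     while true do
4:         v ← u.parent
5:         w ← v.parent
6:         if v = w then return v
7:         CAS(u.parent, v, w)
8:         u ← v (splitting)   or   u ← w (halving)
```
---

The operations SAMESET$(x,y)$ and UNITE$(x,y)$ are those of [JT16]. Each keeps two nodes, initially $x$ and $y$, and makes one or more *attempts*. An attempt replaces each node in turn by the result of a FIND on it. If the results are equal, the operation returns. Otherwise SAMESET returns false if the first node is still a root. UNITE instead uses a CAS to make the smaller node, if it is still a root, a child of the larger, and returns if this *link* succeeds. In the remaining cases a new attempt begins.

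Nodes are compared in a fixed, uniformly random total order. The assumption of [JT16] is:

$(*)$ The random node order is independent of the sequence of UNITEs, with their arguments, in linearization order.

A UNITE that does a link is linearized at that link.

The *union forest* consists of all the links made during the execution. The words *ancestor*, *descendant* and *height* refer to this forest, and a node is its own ancestor. We write $\mathrm{ht}(x)$ for the height of $x$ and $N(h)$ for the number of nodes of height at least $h$.

By induction on the steps, a successful CAS in line 7 replaces a parent by one of its proper ancestors, without leaving the current tree [JT16, Lemma 3.1]. The induction does not depend on the choice in line 8. In particular, a parent field never returns to an earlier value. At any time, the root of the tree containing $x$ is the lowest ancestor of $x$ not yet linked.

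A *visit* is an iteration of the loop in Algorithm 1 in which $u,v,w$ are distinct. It *starts* at its execution of line 4, and its *arc* is $(u,v)$. After a visit, $u.parent$ is never again $v$. Hence **each arc has at most $p$ visits**. Exactly one of them has a successful CAS.

The visits that an operation makes on behalf of one argument form a *find sequence*. There are $2m$ find sequences. If $(u,v)$ precedes $(u',v')$ in a find sequence, then $u'$ is an ancestor of $v$.

**Lemma 2.1.** *If there are $V$ visits, the work is $O(V+mh+pN(h))$ for every $h\ge1$.*

*Proof.* An iteration that is neither a visit nor the last of its FIND has $u=v\ne w$. It suffices to count these iterations and the attempts that are not last in their operations. During each of them, an ancestor of an argument of the operation is linked. For a given operation, one link accounts for at most one such iteration and one such attempt. The arguments have at most $2\lceil h\rceil$ ancestors of height less than $h$. The link of any higher node occurs during at most $p$ operations. □

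As in [JT16], Ackermann's function is given by $A_0(j)=j+1$, $A_{i+1}(0)=A_i(1)$ and $A_{i+1}(j+1)=A_i(A_{i+1}(j))$, and $\alpha(n,x)=\min\{i>0:A_i(\lfloor x\rfloor)>n\}$. Each $A_i$ is strictly increasing. We write $\lg$ for the base-two logarithm, and $\log^*x$ for the number of applications of $\lg$ needed to bring $x$ to at most 1.

## 3 Analysis of Linking

We need just one property of randomized linking: few nodes are high. The lists in the following proof come from Goel et al. [GKLT14] and are also used in [JT16, Lemma 4.1].

**Lemma 3.1.** *Under $(*)$, $\mathbf E[N(h)]\le 2n\,2^{-h/2}$ for all $h\ge0$.*

*Proof.* We may take $h$ to be an integer. Condition on the sequence of UNITEs. The node order remains uniform.

For each $x$ maintain a list $\sigma(x)$ of the elements of its set, initially just $x$. When UNITE$(a,b)$ joins sets $A\ni a$ and $B\ni b$, append the old $\sigma(b)$ to the list of each element of $A$, and the old $\sigma(a)$ to the list of each element of $B$. These lists do not depend on the node order.

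A *record* of a list is an entry larger than all earlier ones. We claim that every ancestor of $x$, in the union forest built so far, is a record of $\sigma(x)$. Suppose the UNITE above links the root of $A$, which is the maximum of $A$, to a node of $B$. The new ancestors of $x\in A$ are ancestors of $b$, so by induction they are records of $\sigma(b)$. They exceed all of $A$, so they are records of the new $\sigma(x)$. Old records remain records. This proves the claim.

Extend each final list to all $n$ elements in a fixed way. The $i$th largest element is a record of $\sigma(x)$ with probability $1/i$, independently for different $i$. Let $t=\lfloor n2^{-h/2}\rfloor$, and let $X_x$ count the records of $\sigma(x)$ outside the $t$ largest elements. Then

$$\mathbf E[2^{X_x}]=\prod_{i=t+1}^n\left(1+\frac1i\right)=\frac{n+1}{t+1}\le 2\cdot2^{h/2},$$

so $\Pr[X_x\ge h+1]\le2^{-h/2}$. A node of height at least $h$ is either among the $t$ largest, or is exactly $h$ edges above some $x$ with $X_x\ge h+1$. Each $x$ accounts for at most one such node. Thus $\mathbf E[N(h)]\le t+n2^{-h/2}$. □

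## 4 Analysis of Splitting and Halving

Let $k=\alpha(n,m/n)$ and $H=\lceil4(k+2)\lg(p+1)\rceil$. Call a node *high* if its height is at least $H$. Call an arc $(u,v)$, and each visit to it, high if $u$ is high. High nodes are so rare that we can afford to lose a factor of $(p+1)^{k+2}$ in counting their visits. The iterated logarithm will come from the other nodes.

The *weight* of a positive integer is the largest $i\le k$ such that the integer is a value of $A_i$. If $y$ is a proper ancestor of $x$, the *level* $\ell(x,y)$ is the largest weight of an integer in $(\mathrm{ht}(x),\mathrm{ht}(y)]$. Set $\ell(x,x)=-1$. For $x,y,z$ in ascending order on a path,

$$\ell(x,z)=\max\{\ell(x,y),\ell(y,z)\}.\tag{3}$$

A change of $u.parent$ from $v$ to $w$ is *productive* if $\ell(v,w)\ge\ell(u,v)$. In particular, links are productive. By (3), $\ell(u,u.parent)$ never decreases, and only a productive change can increase it.

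**Lemma 4.1.** *A node $u$ of height $h\ge1$ undergoes at most $kh+m/n+1$ productive changes.*

*Proof.* Consider a productive change from $v$ to $w$ other than the link. Let $i=\ell(v,w)=\ell(u,w)$, and choose an integer $b\in(\mathrm{ht}(v),\mathrm{ht}(w)]$ of weight $i$. Different changes give different integers.

If $i=k$, then $b<n<A_k(\lfloor m/n\rfloor)$, which leaves at most $m/n$ choices for $b$.

If $i<k$, let $A_{i+1}(j)$ be the least value of $A_{i+1}$ greater than $h$. No integer in $(h,b]$ has weight more than $i$, so $b<A_{i+1}(j)$. The right side is $A_i(1)$ or $A_i(A_{i+1}(j-1))$, and in either case is at most $A_i(h)$. This leaves at most $h$ choices for each $i<k$. □

**Lemma 4.2.** *If the high nodes undergo $P$ productive changes in all, the number of high visits is at most*

$$(p+1)^{k+2}P+2(k+1)(m+pN(H)).$$

*Proof.* The *owner* of a high arc $(u,v)$ is the process whose visit to it has a successful CAS. Let $w$ be the value it writes. The owner next moves to a node $z$, which is $v$ for splitting and $w$ for halving, and reads some value $y$ from $z.parent$. Call the arc *paid* if $\ell(v,y)\ge\ell(u,v)$.

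We first show that at most $(p+2)P$ arcs are paid. Let $I$ be the interval between the owner's read of $w$ and its read of $y$. We charge a paid arc according to the first of these cases that applies.

(a) *The owner's change is productive.* Charge that change.

(b) *A productive change of $z.parent$ occurs during $I$.* Charge that change. The intervals $I$ of any one process are disjoint, so a change receives at most $p$ such charges.

(c) *Otherwise.* Since (a) fails, $\ell(v,w)<\ell(u,v)$. Since the arc is paid, (3) gives $\ell(z,y)\ge\ell(u,v)$. Since (b) fails, $\ell(z,z.parent)\ge\ell(u,v)$ holds from the beginning of $I$ onward. This rules out $z=v$, so $z=w$. Also $\ell(u,w)=\ell(u,v)$. A process that makes the next change of $u.parent$ reads $w.parent$ after the owner's CAS, so its change is productive. Charge that change, or charge the link of $u$ if $u.parent$ never changes again.

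A change receives at most one charge of type (a) and one of type (c). All charged changes are at high nodes. This proves the bound on paid arcs.

Now consider an unpaid arc. If its owner's next iteration is a visit, call the arc $(z,y)$ of that visit its *successor*. The successor is high and has smaller level. If the next iteration is not a visit, then either $y=z$ or line 5 finds that $y$ is a root. In both cases $y$ was a root when the owner read it from $z.parent$.

Starting from any high arc, follow successors. Within $k$ steps we reach either a paid arc or an unpaid arc with no successor. In the latter case call the starting arc *terminal*. An arc has at most $p$ visits, so it is the successor of at most $p$ arcs. The number of visits to non-terminal high arcs is therefore at most

$$p\,(1+p+\dots+p^k)(p+2)P\le(p+1)^{k+2}P.$$

It remains to count visits to terminal arcs. Define the *root of a visit* to be the root of the tree containing its arc when it starts. Consider a visit with root $\rho$ to a terminal arc $(u_0,v_0)$. Let $(u_0,v_0),\dots,(u_j,v_j)$ be the chain of successors, and let $y_0,\dots,y_j$ be the values their owners read next. Thus $v_{i+1}=y_i$ for $i<j$. All these arcs are unpaid and their levels decrease, so (3) gives

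$$\ell(v_0,y_j)<\ell(u_0,v_0).$$

Every visit to an arc starts before its owner's CAS. Applying this along the chain shows that our visit starts before $y_j$ is read. Hence $y_j$ is a root when our visit starts, and $\rho$ lies on the path from $v_0$ to $y_j$. It follows that $\ell(v_0,\rho)<\ell(u_0,v_0)$.

Any later visit with root $\rho$ in the same find sequence has its arc between $v_0$ and $\rho$, and so has smaller level. Each pair consisting of a find sequence and a root thus accounts for at most $k+1$ visits to terminal arcs. The roots that occur with a given sequence are high, and all but the last are linked during its operation. There are therefore at most $2m+2pN(H)$ pairs. □

**Theorem 4.3.** *Under $(*)$, the expected work with one-try splitting or halving is $O(m(\alpha(n,m/n)+\log(1/d+1)+\lambda))$.*

*Proof.* By Lemmas 3.1 and 4.1,

$$\mathbf E[P]\le\sum_{h\ge H}2n2^{-h/2}(kh+m/n+1)=O(km\,2^{-H/4}).$$

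We have $(p+1)^{k+2}\le2^{H/4}$ and $p\,\mathbf E[N(H)]\le2n$. By Lemma 4.2, the expected number of high visits is $O(km)$.

For the other visits we divide the heights into zones, following [HU73]. Let

$$h_0=8+4\lg(1+1/d),\qquad h_{j+1}=d\,2^{h_j/2}.$$

Put $g_j=h_j/4$. Since $d\,2^{g_0}=4(d+1)$, induction gives $g_{j+1}\ge(d+1)2^{g_j}>g_j$. So $\log^*g_1\ge\log^*d$, and each further step adds at least one to $\log^*g_j$. Thus $h_J>H$ for

$$J=2+\max\{0,\log^*H-\log^*d\}.$$

Since $\log^*H\le\log^*p+O(k)$, we have $J\le\lambda+O(k)$.

Each find sequence has at most $\lceil h_0\rceil$ visits to arcs $(u,v)$ with $\mathrm{ht}(u)<h_0$. Now fix $j<J$ and consider arcs with $h_j\le\mathrm{ht}(u)<h_{j+1}$. Each find sequence visits at most one of them with $\mathrm{ht}(v)\ge h_{j+1}$. The rest number at most $h_{j+1}N(h_j)$, so their expected number of visits is at most

$$p\,h_{j+1}\cdot2n2^{-h_j/2}=2npd=2m.$$

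In all, the expected number of visits is $O(m(k+h_0+\lambda))$. Apply Lemma 2.1 with $h=h_0$, for which $p\,\mathbf E[N(h_0)]\le 2m$. □

## 5 A Matching Lower Bound

Everything in this section applies to both splitting and halving. We reserve an element $\xi$ that is never united with anything. Once all UNITEs have finished, SAMESET$(x,\xi)$ amounts to one FIND$(x)$ and a constant number of further reads.

We build trees by a form of the construction in [JT16, Lemma 5.3]. Take $s=2^R$ elements and name them $0,\dots,s-1$, independently of the random order. An *$r$-block* is a residue class modulo $2^{R-r}$. The *tournament* has rounds $r=1,\dots,R$. In round $r$, a single process does UNITE$(a,a+2^{R-r})$ for $0\le a<2^{R-r}$.

After round $r$ the sets are the $r$-blocks. A node that remains a root for exactly $r$ rounds has height $r$, and its descendants form its $r$-block. Which side wins a UNITE is decided by a fair coin. These coins are independent, because the interleaving of two blocks in the random order is independent of the orders within them.

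Call the elements $s/2,\dots,s-1$ *query elements* and the others *spare*. Each 1-block has one of each. An element is *intact* if, after the tournament, following its parent pointers traces its entire path in the union forest.

**Lemma 5.1.** *Let $x$ be a query element.*

*(i) The probability that $x$ is intact is at least $1/2$.*

*(ii) The events "$x$ has a spare ancestor of height $r$", for $1\le r<R$, are independent, and each has probability $1/4$.*

*Proof.* An argument of a UNITE after round 1 was also an argument in the preceding round. By induction it is at most two pointers from its root: its FIND leaves it at most one pointer away, and the link adds at most one. Hence a FIND in the tournament changes no parent except that of its argument.

Query elements are arguments only in round 1, so no FIND changes their parents. If a FIND changes the parent of a node of height $r\ge1$, that node is an argument after round $r$, so it has the least name in its $r$-block. The element with the least name in the $r$-block of $x$ has height exactly $r$ with probability $2^{-r-1}$, for $1\le r<R$. Summing over $r$ proves (i).

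For (ii), $x$ has an ancestor of height $r$ exactly when its $r$-block loses in round $r+1$. These events are independent and have probability $1/2$. Given which side wins each UNITE after round 1, these ancestors are the winners of specified, distinct 1-blocks. Each is therefore spare with probability $1/2$, independently. □

We first recover the logarithmic term. For splitting this is part of [JT16, Theorem 5.4], and the argument is the same.

**Lemma 5.2.** *There are $m$ fixed operations and a schedule satisfying $(*)$ whose expected work is $\Omega(m\log(1/d+1))$.*

*Proof.* We may assume that $1/d$ exceeds a large constant. Let $s=2^R$ be the largest power of two at most $1/(2d)$, so $s\le p/2$. Run $\lfloor m/p\rfloor$ disjoint tournaments, which use at most $n/2$ elements. In each one, fix a query element $x$ and let $\lfloor p/2\rfloor$ processes do SAMESET$(x,\xi)$ in lockstep.

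By Lemma 5.1 and Chebyshev's inequality, with probability at least $1/4$ the element $x$ is intact and has at least $R/8$ proper ancestors. Each of the processes then makes $\Omega(R)$ visits. We have used at most $m$ operations and $\Omega(mR)$ expected work. Pad with operations SAMESET$(\xi,\xi)$. □

That example searches each tree from just one element. For the term $\lambda$, we must keep paths long while searching from half the elements, many times each.

Given integers $K,L\ge1$, define

$$T_0=0,\qquad r_i=(T_i+4)^2,\qquad T_{i+1}=T_i+K2^{r_i}+1,\qquad R=r_L,\qquad s=2^R.$$

After a tournament on $s$ elements, we run two groups of processes.

- Each process in the *crowd* does SAMESET$(x_t,\xi)$ for $t=0,\dots,Ks-1$, where $x_t=s/2+(t\bmod s/2)$. We call this operation *query $t$*.
- Each of the $s$ elements $u$ has $R$ *helpers*, each of which does the single operation SAMESET$(u,\xi)$.

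The idea is to divide the tree into $L$ layers, each with a moving front. A query steps from one front to the next. Just before the crowd updates a pointer, a helper advances it by a small amount, and the whole crowd fails. Fronts in higher layers move faster, since their nodes are shared by more queries.

**Lemma 5.3.** *There is a schedule, depending on the outcome of the tournament, in which each process in the crowd makes at least $KsL/8$ visits in expectation.*

*Proof.* **Tiers.** For $1\le j\le T_L$, *window $j$* is the set of heights in $[(j+3)^2,(j+4)^2)$. It has $2j+7$ members, all less than $R$. A query element is *good* if it is intact and has a spare ancestor with height in each window. By Lemma 5.1, it is good with probability at least

$$\frac12-\sum_{j\ge1}(3/4)^{2j+7}>\frac14.$$

Fix the outcome of the tournament. It suffices to make every query on a good element take at least $L/2$ visits.

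For good $x$, let $x[0]=x$, and for $j\ge 1$ let $x[j]$ be its lowest spare ancestor with height in window $j$. *Tier $j$* is the set of nodes $x[j]$ for good $x$. The tiers are disjoint and do not contain the root. If $u=x[j]$ and $j'>j$, then $x[j']$ depends only on $u$, and we denote it by $u[j']$. For $1\le i\le L$, *layer $i$* consists of tiers $T_{i-1}+1,\dots,T_i$. Its nodes have height less than $r_i$.

**Helpers.** Suppose the parent of $u$ is not the root. To *arm* $u$, run an unused helper of $u$ until just before its first CAS. The grandparent it has read is the *target*. To *fire* $u$, let this helper do its CAS, and then suspend it until all queries are over. To *shortcut* $u$, arm it and fire it at once.

We never arm a node that is already armed, and every CAS of the crowd will fail. So firing always sets the parent to the target. Successive helpers of $u$ read different parents, and $u$ has at most $R$ proper ancestors, so the helpers never run out.

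**Preparation.** We first arrange that each node $u$ in a tier $j<T_L$ has parent $u[j+1]$, and that the nodes of tier $T_L$ and the query elements that are not good have the root as parent. To do so, treat these nodes in order of increasing height, and shortcut each until it has the required parent. When $u$ is treated, none of its proper ancestors has been. Its parent therefore advances one node at a time along the path left by the tournament. This path ends at the root. If $u$ is in a tier, then $u$ is intact, so the path contains all its ancestors. Hence the required parent is reached.

**The invariant.** For $1\le i\le L$, let $\pi_i=2^{R-r_{i-1}}$. During query $t$, the *front* of layer $i$ is tier

$$c_i=T_{i-1}+1+\lfloor t/\pi_i\rfloor.$$

Set $c_0=0$. Since $t<Ks$, we have $T_{i-1}<c_i<T_i$ for $i\ge1$. Since $\pi_{i+1}$ divides $\pi_i$, whenever one front advances, so do all higher ones. We ensure that the following hold when query $t$ begins.

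(I1) If $c_i<j<T_i$ for some $i\ge 1$, each node $u$ of tier $j$ is unarmed and has parent $u[j+1]$.

(I2) For $0\le i<L$, each node $u$ of tier $c_i$ or $T_i$ is either *ready* or *spent*. A ready node is armed, with parent $u[c_{i+1}]$ and target $u[c_{i+1}+1]$. A spent node is unarmed, with parent $u[c_{i+1}+1]$. Node $u$ is spent only if $u=x_{t'}[c_i]$ for an earlier query $t'$ on a good element with $\lfloor t'/\pi_{i+1}\rfloor=\lfloor t/\pi_{i+1}\rfloor$.

(I3) Each node of tier $c_L$ or $T_L$ is a child of the root.

**Running a query.** If $x_t$ is not good, its parent is the root, and the query changes nothing. Otherwise let $a_i=x_t[c_i]$ for $0\le i\le L$.

We claim that $a_0,\dots,a_{L-1}$ are ready. If $a_i$ were spent, take $t'$ as in (I2). The elements $x_t$ and $x_{t'}$ are equal if $i=0$, and have a common ancestor of height less than $r_i$ if $i>0$. In both cases they lie in one $r_i$-block. As $\pi_{i+1}=2^{R-r_i}$ divides $s/2$, this gives $t\equiv t'\pmod{\pi_{i+1}}$. The two numbers also have the same quotient by $\pi_{i+1}$, so $t=t'$, a contradiction.

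The path from $x_t$ is therefore $a_0,a_1,\dots,a_L$, followed by the root. Whenever the crowd is at a node $a_i$ with $i<L$, schedule these steps:

1. Every process in the crowd executes lines 4–6.
2. Node $a_i$ is fired.
3. Every process in the crowd executes its CAS, which fails, and moves on.

The crowd moves one node along the path with splitting and two with halving, and the part of the path ahead of it is unchanged. At $a_L$ or at the root, the FIND returns without a CAS, and we let the query finish. Each process has made at least $L/2$ visits. The only effect is that some of the $a_i$ become spent, as (I2) allows. If no front advances, the invariant holds for the next query.

**Advancing the fronts.** Suppose that between queries $t-1$ and $t$ the fronts of layers $f,\dots,L$ advance. From now on $c_i$ denotes the value for query $t$. First fire every armed node in tier $c_{f-1}$ and in tiers $T_{f-1},\dots,T_{L-1}$. By the old invariant, we then have the following:

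- Each node $u$ of tier $c_{f-1}$ has parent $u[c_f]$.
- For $f\le i\le L$, each node $u$ of tier $T_{i-1}$ has parent $u[c_i]$.
- For $f\le i\le L$ and $c_i\le j<T_i$, each node $u$ of tier $j$ has parent $u[j+1]$.

None of these nodes is armed. The same statements hold just after the preparation, with $t=0$ and $f=1$, so what follows also establishes the invariant initially.

For $i=f,\dots,L$ in this order, do two things.

1. Arm every node $u$ in tiers $c_{i-1}$ and $T_{i-1}$. Its parent is $u[c_i]$, by the list above or by step 2 for $i-1$. Tier $c_i$ has not yet been changed, so the target is $u[c_i+1]$. Thus $u$ is ready.
2. Shortcut every node $u$ of tier $c_i$ repeatedly. Its parent passes through $u[c_i+1],\dots,u[T_i]$ and then becomes the parent of $u[T_i]$. Stop there. The new parent is $u[c_{i+1}]$ if $i<L$, and the root if $i=L$.

Now (I1) and (I3) hold, and all nodes covered by (I2) with $i\ge f-1$ are ready. For $i<f-1$, neither the nodes nor the fronts in (I2) have changed. This restores the invariant.

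After the last query, run all helpers to completion. □

**Theorem 5.4.** *For all $2\le p\le n\le m$, there are $m$ operations, chosen independently of the node order, and a scheduler satisfying $(*)$, for which the expected work with one-try splitting or halving is*

$$\Omega\big(m(\alpha(n,m/n)+\log(1/d+1)+\lambda)\big).$$

*The scheduler may inspect the forest.*

*Proof.* It suffices to obtain each of the three terms separately. The first is the sequential lower bound of Fredman and Saks [FS89]: for $m\ge n$, any set union algorithm with logarithmic word size, even a randomized one, needs $\Omega(m\alpha(n,m/n))$ expected steps on some sequence of $m$ operations. As in [JT16, Theorem 5.4], one process runs that sequence with SAMESET$(x,\xi)$ in place of FIND$(x)$. The second term is Lemma 5.2.

For the third term we may assume $\lambda\ge9$. We may also assume $d\ge p^{-1/2}$, since otherwise $\lambda=O(\log(1/d+1))$. Use Lemma 5.3 with

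$$K=\lceil2d\rceil,\qquad L=\lfloor(\lambda-7)/2\rfloor.$$

To bound $s$, put $y_i=T_i+K+4\ge5$. Then $y_0\le2d+5$, so $\log^*y_0\le\log^*d+3$. Also

$$y_{i+1}\le y_i+y_i2^{y_i^2}+1\le2^{2^{y_i}}\qquad\text{and}\qquad 9s^2\le2^{2y_L^2+4}\le 2^{2^{2^{y_L}}}.$$

Hence $\log^*(9s^2)\le\log^*d+2L+6<\log^*p$, and $s<\sqrt p/3$.

There are $Rs\le s^2<p/9$ helpers, which leaves room for a crowd of $q=\lfloor p/2\rfloor$ processes. One copy of the construction uses $s$ elements and $s-1+Rs+Ksq\le Ksp$ operations. We use $G=\lfloor m/(Ksp)\rfloor$ copies. Since $m/(Kp)=nd/K$, we have

$$s<\frac{\sqrt p}{3}\le\frac{n\min\{d,1\}}{3}\le\frac{m}{Kp}\le\frac n2.$$

Thus $G\ge m/(2Ksp)$, and the copies fit on disjoint elements with $\xi$ left over.

One process first runs all the tournaments in a fixed order, so $(*)$ holds. Then we run the schedule of Lemma 5.3 on each copy in turn, reusing the processes, and pad to $m$ operations. The expected number of visits is at least $Gq\cdot KsL/8\ge mL/48=\Omega(m\lambda)$. □

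Theorems 4.3 and 5.4 together give (2).

**Corollary 5.4.1.** *Let $\lg n\le p\le n$ and $m=np\log^*n$. Under $(*)$, the worst-case expected work is $\Theta(m)$ with two-try splitting and $\Theta(m\log^*n)$ with one-try splitting or halving.*

*Proof.* Here $d=\log^*n$, so $\alpha(n,m/n)\le\alpha(n,d)=O(1)$. Also $\log^*p\ge\log^*n-1$, so $1+\lambda=\Theta(\log^*n)$. Apply (2) and the upper bound in (1), which is [JT16, Theorem 5.1]. □

## 6 Variants

The iterated logarithm does not come from randomization. Jayanti and Tarjan [JT21, Section 5.1] give a deterministic version of linking by rank. It links roots of equal rank with a double compare-and-swap (DCAS), which also increments the rank of the new parent. We use three facts from their Lemma 2 and Theorem 2 and the proofs of these:

- A child has smaller rank than its parent.
- At most $n/2^h$ nodes ever reach rank $h$.
- In every attempt of an operation other than its last, one of the two nodes returned by its FINDs is linked or gains rank.

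**Theorem 6.1.** *For $2\le p\le n\le m$, linking by rank via DCAS with one-try splitting or halving has worst-case work given by (2).*

*Proof.* Height is at most rank, so $N(h)\le n/2^h$ in every execution. This replaces Lemma 3.1.

In Lemma 2.1 we must recount the attempts. During each attempt other than the last, the rank of the root of some argument's set increases. In one operation, at most $2\lceil h\rceil$ such increases start from a rank below $h$. Any other increase occurs at the link of a node of rank at least $h$. There are at most $n/2^h$ such links, each occurring during at most $p$ attempts. So the work is $O(V+mh+pn/2^h)$, and Section 4 applies as before.

For the lower bound, run each tournament by calling UNITE on the current roots. This builds a binomial tree with no compaction, isomorphic to the union forest of every outcome of the random tournament. For Lemma 5.3, choose an outcome in which at least a quarter of the query elements are good, and name the nodes according to the isomorphism. Those elements remain good, so the schedule of the lemma applies. For Lemma 5.2, query a deepest node. The rest of the proof of Theorem 5.4 is unchanged, and the execution is now entirely fixed in advance. □

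## 7 Remarks

The construction of Lemma 5.3 shows what the second try is for. A helper that read its target long ago can defeat the crowd's first CAS at a node. It cannot defeat the second, because the parent it expects is gone. Any process that does defeat the second must have read the grandparent after the crowd arrived.

Our lower bound says little about typical performance. Every CAS of the crowd fails in our executions, whereas Alistarh et al. [AFK19] found failures to be very rare in experiments. The upper bound supports the use of one try: under $(*)$, it shows that omitting the second try adds at most $O(\log^*p)$ to the worst-case amortized cost of an operation.

With randomized linking, our scheduler must know the outcome of each tournament. We have not determined whether the term $\lambda$ can be forced, subject to $(*)$, by a schedule fixed before the node order is chosen.
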